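# Square-Root Accumulation of Discretization Error in Sliding-Mode Control of Grid-Connected Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fooladivanda, Zholbaryssov, and Domínguez-García proposed sliding-mode laws with which a microgrid follows a regulation signal, and showed that their forward-rule discretization is accurate when the step size $s$ is small enough. This paper determines how far that result can be improved in the worst case. For a microgrid of size $n$ with one tie-line, a standard argument bounds the error after $K$ steps by $O(s\sqrt{nK})$. We show that this bound is sharp up to logarithmic factors, for fixed integer gains of at least four and a signal updated once every fixed number of steps. For all large $K$ and all $s\le 1/K$, we construct a signal and a meshed microgrid of size $O(\log^3K)$, with line limits scaled to $s$, whose tie-line error reaches $\Omega(s\sqrt K/\log^{3/2}K)$. Hence, the best order of accuracy with a constant polynomial in $n$ is exactly $1/2$, and a first-order bound needs a constant $\exp(\Omega(n^{1/3}))$. For constant signals, the best such order for the full state lies between $1/2$ and $3/4$.**

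***Index Terms*—Microgrids, frequency regulation, sliding mode control, discretization, lower bounds.**

## I. Introduction

A grid-connected microgrid provides frequency regulation by moving its tie-line exchange toward a signal sent by the system operator. The authors in [1] compute the required set-points with relay laws, in the tradition of [2], in which each bus tells its neighbors only the sign of its power imbalance. The laws are analyzed in continuous time and implemented with the forward rule. Following [3], Proposition 2 of [1] states that the two trajectories stay within any given tolerance for some step size. It gives no rate. Since every step costs one round of communication, the rate determines the cost of this guarantee.

Several results bear on what the rate should be. For one-sided Lipschitz differential inclusions, Euler's method has order $1/2$ [4], and a strengthened condition gives order one [5]. For polyhedral dynamics, bounds that are linear in the perturbation are known for normal reflection [6], [7] and for gradient flows of piecewise linear convex functions [8], with constants that depend on the geometry. The authors in [9] show that such linear bounds can fail for strictly convex functions and for functions with infinitely many linear pieces. The authors in [10] prove that a related sign-based allocation scheme enters a neighborhood of its invariant set defined by an $O(s)$ threshold.

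These results do not settle the question for the laws in [1]. Their constraints are polyhedral and totally unimodular, so optimal solutions have polynomial sensitivity to the line limits. One might therefore expect first-order accuracy with a constant polynomial in the size of the network.

In this paper, we show that this expectation is false. First, we construct a network of size $O(L^3)$ on which the continuous-time laws amplify a change in line limits by a factor exponential in $L$. Second, we show that this happens fast enough to match the order-$1/2$ upper bound up to logarithmic factors, for integer gains and a signal updated every fixed number of steps. Finally, we prove that the order with a polynomial constant is at most $3/4$ even for a constant signal. To our knowledge, no superpolynomial lower bound on the error constant was known for network constraints. Our examples are adversarial and depend on $s$; they do not exclude first-order accuracy on each fixed network.

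The construction borrows three ideas. The amplifier is modeled on the switched-inductor cells of power electronics [11], and exponential gain in switched converters is classical [12]. The timing elements are sums of stop operators from hysteresis theory [13]. Recursive gadgets that force exponentially many phases appear in other flow problems [14], [15].

Sections II and III give the model and the problem. The amplifier is built in Section IV, and the lower bounds are stated in Section V. The proofs are collected in the Appendix.

## II. Preliminaries

We recall the model of [1], specialized to one tie-line with zero nominal exchange.

### A. Physical Layer Model

We add a ground node $0$ to the microgrid. A generator is an arc from ground to its bus, a load or the tie-line is an arc from its bus to ground, and every line is an oriented arc. The state $x\in\mathbb R^n$ lists the arc flows, so the *size* $n$ is the number of buses plus the number of lines.

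Arc $a$ has a compact interval $I_a$ of allowed flows. For lines, these are the box limits of the relaxed problem in [1], which we take as data. The tie-line flow is denoted by $p$ and has limits $[-1,1]$. Let $e_i(x)$ be the inflow minus the outflow at bus $i$, and define

$$\Phi(x)=\beta\sum_i|e_i(x)|+\alpha\sum_a\operatorname{dist}(x_a,I_a).$$

A state is *feasible* if $\Phi(x)=0$.

### B. Control Laws

Given a regulation signal $r\in[-1,1]$, the laws in [1, (34)–(47)] read, for each arc $a=(i,j)$,

$$\dot x_a=\phi_i-\phi_j-\mu_a+2(r-p)\mathbf 1_{a=\mathrm{tie}}. \tag{1}$$

Here $\phi_0=0$, and the *potential* of bus $i$ is $\phi_i=\beta\operatorname{sgn}e_i(x)$. The term $\mu_a$ equals $\alpha$ above $I_a$, $-\alpha$ below it, and $0$ in its interior. At a threshold, a relay may take any value between its one-sided limits.

Thus, (1) is the gradient inclusion of the convex function $(p-r)^2+\Phi(x)$. Such an inclusion has a unique locally Lipschitz solution from every initial state [16].

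Throughout, $\alpha$ and $\beta$ are integers not smaller than $4$. They satisfy the conditions of [1, Theorem 1], and include the values $\alpha=\beta=20$ simulated there.

### C. Discretization

The forward rule sets $x[k+1]=x[k]+sv[k]$, where $v[k]$ is the right-hand side of (1) at $x[k]$, with each relay returning $0$ at a threshold. One slot lasts $s$ units of time. As in [1], the signal is constant over consecutive blocks of $W$ slots. Both trajectories start from the same feasible state.

## III. Problem Statement

Fix $\alpha$, $\beta$, and $W$. We say that the forward rule has *uniform order* $b$ if there are constants $C$ and $d$ such that

$$\max_{ks\le1}\|x(ks)-x[k]\|\le Cn^ds^b \tag{2}$$

for all microgrids, initial states, and signals as above, and all $s\le1/2$. Our goal is to find the largest uniform order. The following result shows that it is at least $1/2$. Its second assertion is the standard monotonicity estimate with explicit constants.

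**Proposition 1.** *The trajectory $x(t)$ is feasible at all times. If $s\le1/2$, then $\|x(ks)-x[k]\|\le5(\alpha+\beta)s\sqrt{nk}$ for all $k$.*

Our lower bounds rest on the following observation. If $x[0]=0$, then every discrete line flow lies in $s\mathbb Z$. Hence, *two microgrids that differ only in line limits lying in $(0,s)$ have the same discrete trajectory under the same signal.* It suffices to make their continuous trajectories differ.

## IV. An Amplifier for Line Limits

We use *test microgrids*, which have one generator with limits $[0,1]$, one tie-line, all loads fixed at zero, and initial state $0$.

### A. Corridors and Switches

Fix an integer $R\ge2$. A *corridor* is a directed path of $R$ lines with equal limits, whose interior buses meet no other line. Every other line is a *switch*.

A *motion* consists of Lipschitz line flows $\tilde x$, which start at zero and respect the limits, together with bus potentials that obey two rules almost everywhere:

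- **(R1)** A corridor carries a single flow. Either $R$ times its rate equals the potential drop between the ends, or it rests at a limit toward which the drop pushes it.
- **(R2)** The drop across a switch is zero, unless its flow rests at a limit toward which the drop pushes it.

Corridors thus behave as inductors, and switches as ideal diodes. The rules are preserved, with rescaled potentials, when time is reparametrized or all flows and limits are scaled.

Our networks contain a neutral bus $o$ with potential $0$, and one or more pairs of buses $v^\pm$, called *rails*, with potentials $\pm R\dot U$. We call $U$ the *drive* of the pair.

We always complete a network with its *mirror image*. Put $o'=o$ and $(v^\pm)'=v^\mp$, and make a new copy $i'$ of every other bus $i$. For each line $(i,j)$, add a line $(j',i')$ with the same limits. A motion extends by copying flows and negating potentials, and it then conserves flow at $o$. One pair of rails is *outer*: the generator is at its $v^+$ and the tie-line at its $v^-$.

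**Lemma 1.** *Suppose a motion conserves flow except at the outer rails, and all its potentials lie between theirs. Let $U$ be the outer drive and $\tilde p\in[0,1]$ the flow leaving $v^+$. Suppose that $\dot{\tilde p}\,\dot U\ge0$ and*

$$\dot{\tilde p}+R\dot U=r-\tilde p. \tag{3}$$

*Then, on every corridor $a$ and at all times, the solution of (1) satisfies*

$$R\,|x_a-\tilde x_a|^2\le2\Sigma,\qquad \Sigma:=\sum_{\text{switches }e}|I_e|\operatorname{Var}(\tilde x_e),$$

*where $|I_e|$ is the length of $I_e$ and $\operatorname{Var}$ is total variation.*

### B. The Pump

Fix an odd integer $\lambda\ge3$, a depth $L$, and a bit $\sigma\in\{0,1\}$. Put $D_j=\lambda^{j+2}$. A *pump* has buses $b_0,\dots,b_L$ and $b_{L+1}=o$, joined by the following parts.

1. *Cell $j$*, for $1\le j\le L+1$, has corridors $d_{i-1}\to c_i$ for $1\le i\le\lambda$. Here $d_0=b_{j-1}$, $c_\lambda=b_j$, and the other buses are new. For $1\le i<\lambda$, it has a *series* switch $c_i\to d_i$ and *bypass* switches $b_j\to c_i$ and $d_i\to b_{j-1}$. All its lines have limits $[0,\lambda^j]$.
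2. *Drain $j$*, for $0\le j\le L$, is a switch $b_j\to o$ with limits $[-2D_j,B_j]$, where
$$B_0=D_0-\lambda\sigma,\qquad B_j=D_j-(\lambda-1)\lambda^j\quad(j\ge1).$$
3. *Clock $j$*, for $0\le j<L$, is attached to a pair of rails. It has two corridors $v^+\to b_j$ with limits $[0,3D_j]$, and two corridors $b_j\to v^-$ with limits $[0,2D_j]$ and $[0,4D_j]$. The pump may also have a clock with index $L$, called the *readout*.

A cell takes in flow with its corridors in series and delivers it with them in parallel, which gives a gain of $\lambda$. The bit $\sigma$ enters only through $B_0$.

### C. Charging the Pump

A *pulse* of a drive consists of two monotone *strokes*: a rise from $0$ and a fall back to $0$. For clock $j$, a pulse is *full* if its height is at least $4D_j$, and *short* if its height is at most $2D_j$. The part of a rise with $2D_j<U<4D_j$ is a *window*. Drives are *admissible* for a pump if its clocks receive only full and short pulses, the last possibly unfinished, and windows of distinct clocks are disjoint in time.

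Put $y_0=\sigma$, $\rho_0=1/\lambda$, and $\rho_j=\lambda+1/\lambda$ for $j\ge1$. The *transfer* $T_j$ acts on $(y_1,\dots,y_{L+1})$ by

$$\Psi=\frac{\lambda y_j-y_{j+1}}{2+\rho_j},\qquad y_{j+1}\leftarrow y_{j+1}+\frac\Psi\lambda,\qquad y_j\leftarrow y_j-\Psi\ \text{ if }j\ge1. \tag{4}$$

**Lemma 2.** *For admissible drives, the pump has a motion that conserves flow except at $o$ and the rails, with the following properties.*

1. *The corridors of cell $j$ carry a common flow $y_j$, and these flows change only in windows. Each window of clock $j$ applies $T_j$.*
2. *On each stroke, the total flow $q$ in the four corridors of a clock is a nondecreasing, $4$-Lipschitz, piecewise linear function of its drive. This function is determined by the pulse height and the value of $\Psi$.*
3. *No potential exceeds the largest rail potential in absolute value.*

**Lemma 3.** *(a) Let $N\ge6L\lambda^{2L}$. Suppose that round $\nu$, for $\nu=0,\dots,N$, applies once each, in any order, the transfers $T_j$ with $j<L$ and $\lambda^{2j}\mid\nu$. At the end, $y_L\ge\lambda^L/2$ if $\sigma=1$, and all $y_j$ vanish if $\sigma=0$.*

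*(b) If each clock $j$ receives $O(L\lambda^{2(L-j)})$ full pulses, then $\Sigma=O(L^2\lambda^{2L})$. The constants may depend on $\lambda$, but not on $L$ or $R$.*

In the examples, we scale all line limits, flows, and drives by $\delta=s/(2\lambda^2)$. Both values of $B_0\delta$ then lie in $(0,s)$, so the discrete trajectory does not depend on $\sigma$. Given $\eta>0$, Lemmas 1 and 3(b) let us choose $R=O(L^2)$, with $R\ge8L+4$, so that

$$|x_a-\tilde x_a|\le\eta\lambda^L\delta\quad\text{on every corridor.} \tag{5}$$

## V. Lower Bounds on the Discretization Error

### A. Time-Varying Signals

Our main result shows that the amplified error appears in the tie-line exchange itself.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha,\beta\ge4$, $W\ge1$, and $L\ge8$ be integers, and let $0<s\le c\,3^{-L}L^{-2}$. Then there are a test microgrid of size at most $CL^3$ and a signal in $[-1,1]$, constant over blocks of $W$ slots, such that*

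$$|p(ks)-p[k]|\ge\frac{3^Ls}{720}\qquad\text{for some }k\le C(W+L^2)L\,9^L.$$

**Corollary 1.** *Fix integers $\alpha,\beta\ge4$ and $W\ge1$.*

1. *For all large $K$ and all $s\le1/K$, some test microgrid of size $O(\log^3K)$ and some signal give*
$$\max_{k\le K}|p(ks)-p[k]|=\Omega\big(s\sqrt K/\log^{3/2}K\big).$$
2. *The largest uniform order of the forward rule is exactly $1/2$.*
3. *If the left-hand side of (2) is at most $C(n)s$ for all microgrids of size at most $n$, all signals, and all $s\le1/2$, then $C(n)\ge\exp(\Omega(n^{1/3}))$.*

For the microgrids in part 1, Proposition 1 gives the upper bound $O(s\sqrt K\log^{3/2}K)$. Consequently, a step size $\kappa^2/\mathrm{poly}(n)$ guarantees tolerance $\kappa$ on $[0,1]$, and the exponent $2$ cannot be lowered.

### B. Constant Signals

Theorem 1 uses the signal to time the pump. The network can also generate the timing itself, with some loss in the exponent.

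**Theorem 2.** *For every $\epsilon>0$, there are $C_\epsilon,s_\epsilon>0$ with the following property. For all integers $\alpha,\beta\ge4$ and all $s<s_\epsilon$, some test microgrid of size at most $C_\epsilon\log^3(1/s)$ satisfies*

$$\|x(ks)-x[k]\|_\infty\ge s^{3/4+\epsilon},\qquad k=\lfloor1/s\rfloor,$$

*under the signal $r\equiv1$.*

Hence, when only constant signals are allowed, the best uniform order lies in $[1/2,3/4]$. We do not determine its value.

## VI. Conclusion

We showed that the discretization error of the laws in [1] can grow as the square root of the number of steps, up to logarithmic factors, on meshed microgrids of polylogarithmic size. With integer gains and a fixed update period $W$, no bound that is polynomial in the network size has order above $1/2$. The exact order for constant signals remains open, as does the case of radial networks.

## Appendix

### Proof of Proposition 1

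Let $\pi$ be the Euclidean projection of $x$ onto the feasible set, and put $v=x-\pi$. Decompose $v$ into path flows and cycle flows that agree with it in sign. The paths have total weight at most $\sum_i|e_i(x)|$.

Moving $\pi$ slightly along one of the cycles brings it closer to $x$, and so must violate a limit. Hence, each cycle contains an arc with $|v_a|=\operatorname{dist}(x_a,I_a)$, and the cycles have total weight at most $\sum_a\operatorname{dist}(x_a,I_a)$. It follows that $\|v\|_\infty\le\Phi(x)/4$. By convexity of $\Phi$,

$$\frac{d}{dt}\frac{\|v\|^2}2=\langle\dot x,v\rangle\le-\Phi(x)+2(r-p)v_{\rm tie}\le-\Phi(x)+2(r-\pi_{\rm tie})v_{\rm tie}\le0.$$

This proves feasibility.

For $s\le1/2$, induction gives $|p[k]|\le1+(\alpha+\beta)/2$. Thus, $\|v[k]\|$ and $\|\dot x\|$ are at most $G=3(\alpha+\beta)\sqrt n$. Let $\hat x$ interpolate the iterates linearly. In slot $k$, monotonicity of the subdifferential gives $\langle v[k]-\dot x,x[k]-x\rangle\le0$. Therefore,

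$$\frac d{dt}\frac{\|\hat x-x\|^2}2\le(t-ks)\langle v[k]-\dot x,v[k]\rangle\le2G^2(t-ks).$$

Integration gives $\|x(ks)-x[k]\|^2\le2G^2s^2k$. ∎

### Proof of Lemma 1

Give the generator and the tie-line the flow $\tilde p$. Interpolate the potentials linearly along corridors, and add $-\dot{\tilde p}-R\dot U$ to every bus potential. Then $\phi_{v^+}=-\dot{\tilde p}$ and $\phi_{v^-}=-\dot{\tilde p}-2R\dot U$. By (3), the generator and tie-line satisfy (1) with $\mu_a=0$.

Since $|\dot{\tilde p}|+R|\dot U|=|r-\tilde p|\le2$, all potentials and drops have absolute value at most $4$. On loads, and on lines resting at a limit, we may therefore take $\mu_a$ equal to the drop. By (R1) and (R2), the feasible trajectory $\tilde x$ then satisfies (1), except that the left-hand side is replaced by zero on switches. Monotonicity and the feasibility of $x$ give

$$\frac d{dt}\frac{\|x-\tilde x\|^2}2\le\sum_{\text{switches }e}|\dot{\tilde x}_e|\,|x_e-\tilde x_e|\le\sum_{\text{switches }e}|I_e|\,|\dot{\tilde x}_e|.$$

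Hence $\|x-\tilde x\|^2\le2\Sigma$. By feasibility, $x-\tilde x$ has the same value on all $R$ lines of a corridor. ∎

### Proof of Lemma 2

Put $\chi_j=y_j/\lambda^j$. We maintain the invariant

$$1\ge\chi_0\ge\chi_1\ge\dots\ge\chi_{L+1}\ge0. \tag{6}$$

Let $J_j$ be the net flow from clock $j$ into $b_j$, with $J_j=0$ if there is no such clock.

*Step 1: Corridor flows.* Fix a clock $j$, and write $D=D_j$ and $\rho=\rho_j$. In a short pulse, all four clock corridors carry $U$, so $J_j=0$.

At the start of a window, put $\Delta=\lambda y_j-y_{j+1}$, which lies in $[0,D]$ by (6). Then $\Psi=\Delta/(2+\rho)$. On this rise, define

$$\psi=\min\Big\{\Psi,\ \frac{(U-3D+\Delta)^+}{3+\rho}\Big\}.$$

The two incoming corridors each carry $\min\{U-\psi,3D\}$. The outgoing corridors carry $\min\{U+\psi,2D\}$ and $\min\{U+\psi,4D\}$. We increase $y_{j+1}$ by $\psi/\lambda$ and, if $j\ge1$, decrease $y_j$ by $\psi$. In the window, $\lambda y_j-y_{j+1}=\Delta-\rho\psi\ge0$, so (6) is preserved.

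The window has three parts.

- For $2D\le U\le3D-\Delta$, we have $\psi=0$ and $J_j=U-2D\le D-\Delta$.
- For $3D-\Delta\le U\le3D+\Psi$, the quantity $\psi$ increases to $\Psi$. Here $U-\psi\le3D$ and $U+\psi\le4D$, so $J_j=U-2D-3\psi=D-(\Delta-\rho\psi)$.
- For larger $U$, we have $\psi=\Psi$, and $J_j=(4D-U-\Psi)^+$ decreases to zero.

Consequently, throughout the window,

$$J_j+\lambda y_j-y_{j+1}\le D_j,\quad\text{with equality while }\psi\text{ increases.} \tag{7}$$

After the window, all four corridors are at their upper limits. On the fall, each decreases at the rate $|\dot U|$ until it reaches zero. After $U$ has fallen by $V$,

$$J_j=2(3D-V)^+-(2D-V)^+-(4D-V)^+\in[-D,0].$$

Thus, $-D_j\le J_j\le0$ outside windows. Properties 1 and 2 follow from these formulas.

*Step 2: Switch flows.* Put $z_{L+1}=0$ and

$$z_j=\frac{(J_j+y_j-y_{j+1}-B_j)^+}{\lambda-1},\qquad1\le j\le L.$$

Since $y_j\le\lambda^j\le B_j$, we have $z_j=0$ outside the windows of clock $j$. By (7), $z_j\le\lambda^j-y_j$, with equality while $\psi$ increases.

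In cell $j$, let the bypass switches carry $z_j$ and the series switches carry $y_j+z_j$. These flows respect the limits and are conserved inside the cell. The net flow from $b_{j-1}$ to $b_j$ is

$$w_j=y_j-(\lambda-1)z_j\in[-(\lambda-1)\lambda^j,\lambda^j].$$

With $w_0=0$, let drain $j$ carry $h_j=J_j+w_j-w_{j+1}$, so that flow is conserved at $b_j$. The bounds above give $h_j\ge-2D_j$. Outside the windows of clock $j$, they also give $h_j\le B_j$.

Inside such a window, admissibility gives $z_{j+1}=0$. Hence $h_j=\min\{J_j+y_j-y_{j+1},B_j\}$ for $j\ge1$, and $h_0=J_0-y_1$. Using (7), in both cases $h_j\le B_j$, with equality while $\psi$ increases.

*Step 3: Potentials.* Set the potentials of all $b_j$ and of all buses $c_i,d_i$ to zero, except while $\psi$ increases in a window of some clock $j$. At such times, put $\phi=R\dot\psi\in[0,R\dot U]$. Assign potential $\phi$ to $b_j$ and, if $j\ge1$, to all $c_i$ of cell $j$. In cell $j+1$, assign $(1-i/\lambda)\phi$ to $c_i$ and $d_i$.

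The corridors of cells $j$ and $j+1$ then have drops $-\phi$ and $\phi/\lambda$, respectively. The incoming and outgoing corridors of clock $j$ have drops $R(\dot U-\dot\psi)$ and $R(\dot U+\dot\psi)$. This verifies (R1).

The switches with positive drop are drain $j$ and the series switches of cell $j$, which are at their upper limits. Those with negative drop are the bypass switches of cell $j+1$, which are at their lower limit $0$. This verifies (R2) and property 3. ∎

### Proof of Lemma 3

(a) The case $\sigma=0$ is immediate from (4). For $\sigma=1$ and $j<L$, put

$$g_j=\chi_j-\chi_{j+1}\ge0,\qquad M_j=\sum_{i=j+1}^L\lambda^iy_i\le\tfrac98\lambda^{2L}.$$

Among the transfers applied, only $T_j$ can decrease $g_j$, and only $T_j$ changes $M_j$. Since $2+\rho_j\le2\lambda$, it increases $M_j$ by $\lambda^j\Psi\ge\lambda^{2j}g_j/2$.

Let $N_0=6L\lambda^{2L}$, and let $g_j(\nu)$ be the value at the start of round $\nu\in\{1,\dots,N_0\}$. It is at most the value just before the next application of $T_j$. That application occurs by round $N_0$, and serves at most $\lambda^{2j}$ values of $\nu$. Hence $\sum_\nu g_j(\nu)\le3\lambda^{2L}$. Summing over $j<L$ gives

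$$\sum_{\nu=1}^{N_0}\big(1-\chi_L(\nu)\big)\le3L\lambda^{2L}=N_0/2.$$

Since $\chi_L$ never decreases, its final value is at least $1/2$.

(b) Cell $j$ and drain $j$ contain $O(1)$ switches, each with $|I_e|=O(\lambda^j)$. By Step 2 above, their flows are Lipschitz functions of $J_j,J_{j+1},y_j,y_{j+1},y_{j+2}$. These quantities change only in full pulses of clocks $j-1,\dots,j+2$, with variation $O(\lambda^j)$ per pulse. Each index $j$ therefore contributes $O(L\lambda^{2L})$ to $\Sigma$. ∎

### Proof of Theorem 1

Take $\lambda=3$, so that $\delta=s/18$. Attach two pumps to a single pair of rails, and give only the first a readout. In microgrid $A$ their bits are $(1,0)$, and in microgrid $B$ they are $(0,1)$. Both have size $O(LR)=O(L^3)$, and their discrete trajectories coincide.

On each stroke, $\tilde p$ is the sum of all unmirrored clock flows. It is a nondecreasing function $P(U)$ with slope at most $8L+4\le R$. All clocks are saturated once a rise reaches $4D_L\delta$. The constant $\eta$ is fixed in Step 3, and we choose $c$ so that $16RD_L\delta\le1$. In particular, $\tilde p\le1/4$.

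*Step 1: Charging.* Put $N=6L9^L$. Round $\nu\in\{0,\dots,N\}$ is one pulse of height $H_\nu=4D_j\delta$, where $j$ is the largest index below $L$ with $9^j\mid\nu$. Since $4D_i\le2D_{i+1}$ for all $i$, this drive is admissible, and Lemma 3 applies. The readout receives only short pulses, and exchanging the bits only permutes the other clock flows. Hence, $P$ is the same in $A$ and $B$ on each of these strokes.

Under a constant signal, (3) traverses a stroke in time

$$\int_0^{H_\nu}\frac{R+P'(U)}{|r-P(U)|}\,dU.$$

With $r=1$ on a rise, or $r=-1$ on a fall, this time is at most $4RH_\nu$. As $r$ approaches the final value of $P$, it increases continuously to infinity, because $P$ is Lipschitz. We can therefore choose $r\in[-1,1]$ so that the stroke takes exactly $W\lceil4RH_\nu/(Ws)\rceil$ slots.

The same signal serves both microgrids. Since $\sum_\nu H_\nu=O(Ns)$, charging takes $O((R+W)N)$ slots.

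*Step 2: Readout.* Now hold $r=1$, so that $U$ rises according to (3) in each microgrid. In $B$, the readout transfer is zero. In $A$, Lemma 3(a) and $y_{L+1}=0$ show that its unscaled value is $\Psi=9y_L/16\ge3^L/4$.

At $U^*=(3D_L+\Psi)\delta$, all other clocks are saturated. The formulas in the proof of Lemma 2 give

$$P^A(U^*)-P^B(U^*)=\Psi\delta.$$

Microgrid $A$ reaches $U^*$ within time $16RD_L\delta\le1$, which is $O(R3^L)$ slots. Let $\kappa$ be the maximum of $|\tilde p^A-\tilde p^B|$ over this period. Integrating (3) gives $R|U^A-U^B|\le2\kappa$. When $U^A=U^*$, we obtain

$$\Psi\delta\le|\tilde p^A-\tilde p^B|+R|U^A-U^B|\le3\kappa.$$

Thus $\kappa\ge3^L\delta/12$.

*Step 3: The actual trajectories.* By feasibility, $p$ is the total flow in the corridors leaving $v^+$. At most eight of them have index $j$. By (5) and the inequality $\min\{a,b\}\le\sqrt{ab}$,

$$|p-\tilde p|\le8\delta\sum_{j=0}^L\min\{4D_j,\eta3^L\}=O(\sqrt\eta\,3^L\delta).$$

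Choose $\eta$ so that this is at most $3^L\delta/100$. Since $|\dot{\tilde p}|\le2$, passing to a neighboring slot boundary changes $\tilde p^A-\tilde p^B$ by at most $4s=72\delta$. For $L\ge8$, some $k=O((W+L^2)L9^L)$ therefore satisfies

$$|p^A(ks)-p^B(ks)|\ge\Big(\frac{3^L}{12}-\frac{3^L}{50}-72\Big)\delta\ge\frac{3^L\delta}{20}.$$

Since $p^A[k]=p^B[k]$, one of the two microgrids has error at least $3^L\delta/40=3^Ls/720$. ∎

### Proof of Corollary 1

For part 1, take the largest $L$ with $C(W+L^2)L9^L\le K$. Then $L=\Theta(\log K)$ and $3^L=\Theta(\sqrt K/\log^{3/2}K)$. For large $K$, every $s\le1/K$ satisfies the hypothesis of Theorem 1.

Part 2 follows from Proposition 1 and from part 1 with $s=1/K$. For part 3, take the largest $L$ with $CL^3\le n$, and take $s$ small enough that Theorem 1 applies and gives $ks\le1$. ∎

### Proof of Theorem 2

Choose an odd $\lambda\ge3$ with $\gamma:=\log\lambda/\log(7\lambda^4)>1/4-\epsilon$. Put

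$$m=\lambda^2,\qquad L=\Big\lfloor\frac{\log(1/s)}{\log(7\lambda^4)}\Big\rfloor.$$

Let $L'$ be the least integer with $N:=(m^{L'}-1)/2\ge6Lm^L$. Then $N=O(Lm^L)$ and $L<L'=L+O(\log L)$. We work in unscaled units until Step 4.

*Step 1: The network.* Use one pump and rails $v_j^\pm$ with drives $U_j$, for $0\le j\le L'$. The last pair is outer, and clock $j$ is attached to pair $j$.

For each $j\ge1$, add corridors called *links*: two of each type $i=1,\dots,m-1$, and one of type $m$. Odd types run from $v_j^+$ to $v_{j-1}^+$, and even types from $v_{j-1}^+$ to $v_j^-$. Their limits are set in Step 2. The size is $O(L'R)=O(L^3)$.

*Stage $j$* consists of these links and of clock $j$, where present. Let $q_j$ be the total flow in its corridors. After mirroring, $q_j$ is the flow that leaves $v_j^+$ through the stage and its image.

*Step 2: The motion.* Fix all values $\Psi$ in advance by applying the rounds of Lemma 3(a), with decreasing indices within each round. Step 3 confirms this order.

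We define the stages inductively so that stage $j$ makes $m^{L'-j}$ alternating strokes, starting with a rise. In each stroke, $(U_j,q_j)$ moves monotonically between $(0,0)$ and a fixed point $(H_j,Q_j)$. For stage $0$, take $H_0=4D_0$ and $Q_0=12D_0$.

Group the strokes of stage $j-1$ into consecutive blocks of $m$. During a block, stage $j$ makes one stroke in the direction of the block's first stroke. These directions alternate because $m$ is odd. During the $i$th stroke of a block, put $a_i=2(m-i)+1$ and

$$|\dot U_j|=a_i|\dot U_{j-1}|+|\dot q_{j-1}|. \tag{8}$$

Links of types below $i$ are at rest. The other links move at the rate $\dot U_j-\dot U_{j-1}$ if odd, and $\dot U_j+\dot U_{j-1}$ if even. Both rates have the sign of $\dot U_j$ or vanish.

The distance that a link travels in a block depends only on its type and on $(H_{j-1},Q_{j-1})$. Take this distance as its upper limit, and zero as its lower limit. Then (R1) holds, and the link limits do not depend on $\sigma$.

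There are $a_i$ moving links, and the number of odd ones minus the number of even ones is $(-1)^{i-1}$. By (8), their net flow into $v_{j-1}^+$ changes at the rate

$$(-1)^{i-1}\dot U_j-a_i\dot U_{j-1}=\dot q_{j-1}.$$

Hence, flow is conserved at $v_{j-1}^+$ and, by symmetry, at $v_{j-1}^-$.

Summing (8) gives $H_j=m^2H_{j-1}+mQ_{j-1}\ge4D_j$, so all clock pulses are full. A stage has at most $2m+3$ corridors, each with upper limit at most $2H_j$. Thus $Q_j\le5mH_j$ and $H_j\le6m^2H_{j-1}$.

*Step 3: Admissibility.* Number the rises of stage $0$ by $\nu=0,\dots,N$. Stage $j$ starts a rise together with rise $\nu$ exactly when $m^j\mid\nu$. For $j\ge1$, as long as $U_j\le4D_j$ on this rise, (8) gives

$$U_{j-1}\le\frac{4D_j}{2m-1}<2D_{j-1}.$$

By induction, no lower stage has yet reached its window. The windows are therefore disjoint and occur in the order fixed in Step 2. Clock $j$ receives $O(N/m^j)$ pulses, so Lemmas 2 and 3 apply.

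*Step 4: The error.* Scale by $\delta$. For small $s$, the choice of $L$ gives

$$(Q_{L'}+RH_{L'})\delta\le(6\lambda^4)^LL^{O(1)}s\le(6/7)^LL^{O(1)}\le1/4.$$

Parametrize the single rise of the outer stage by (3) with $r=1$. Since $\tilde p\le1/4$, it ends by time $1/2$. Afterwards, let $U_{L'}$ keep rising according to (3), with all flows and all other drives at rest. The outer links are at their upper limits, so this is still a motion. By (8), the outer rails have the extreme potentials. Hence, Lemma 1 applies, and we take $\eta=1/8$ in (5).

At $k=\lfloor1/s\rfloor$, Lemma 3(a) and (5) show that the flows in a corridor of cell $L$, for $\sigma=0$ and $\sigma=1$, differ by at least $\lambda^L\delta/4$. The discrete trajectories coincide, so one microgrid has error at least

$$\frac{\lambda^L\delta}8\ge\frac{s^{1-\gamma}}{16\lambda^3}\ge s^{3/4+\epsilon}$$

for all small $s$. ∎
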